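# Sample Complexity of Distribution-Free Confidence Regions for Arbitrary Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method builds confidence regions for linear regression that are valid for every sample size if the noises are independent and symmetric. Their size has been bounded for well-spread regressors, but it was not known how small *any* region with this guarantee can be. We answer this for every regressor matrix and every linear function of the $d$ parameters. Let $p$ be the confidence probability, with $1-p$ not a power of two. Up to constants depending only on $p$ and a factor $\sqrt{\ln(2d)}$, the optimal expected diameter is the sum of two explicit terms. The first is the standard error left after deleting the $k=\lceil\log_2(1/(1-p))\rceil$ most informative observations. The second is the error of the best linear unbiased estimator under the worst heteroscedasticity that the residuals cannot reveal. The logarithmic factor cannot be dropped. For regressors in general position, it follows that $d+k$ samples are necessary and sufficient for a region of finite size. We also prove that SPS with enough perturbations is within a factor $\mathcal O(d)$ of optimal for every regressor matrix, and that it can lose a power of $d$.

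**Key words:** linear regression, sample complexity, confidence regions, distribution-free methods, lower bounds

## 1 Introduction

An identified model is of limited use without a statement about its accuracy. The classical confidence ellipsoids around the *least squares* (LS) estimate rely on asymptotics or on Gaussian noise [1]. The *Sign-Perturbed Sums* (SPS) method of Csáji, Campi and Weyer [2] needs neither. Its regions have an exact, user-chosen coverage probability whenever the noises are independent and symmetric about zero.

Coverage says nothing about size. SPS regions are strongly consistent and asymptotically comparable to the classical ellipsoids [3], and Carè gave an excitation condition for their boundedness [4]. Szentpéteri and Csáji [5] proved a finite sample bound of order $1/\sqrt n$ on their diameter. They later extended it to outer ellipsoids [6] and, in a sharper form, to ridge regression [7].

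These finite sample bounds assume that any $d$ regressors span $\mathbb R^d$ and that every observation has small leverage. They do not apply to short transients, to a few accurate sensors among many poor ones, or to $n<2d$. They also compare SPS only with the rate of LS. The underlying question has remained open: *for given regressors, how small can a distribution-free confidence region be, and how close does SPS come?*

Statistics offers partial answers. Batching methods [8, 9] combine estimates from disjoint groups of data, so each group must identify the target on its own. Pötscher and Preinerstorfer [10] study when the usual heteroscedasticity-robust statistics have finite critical values. For the scalar location model, Zinovev [11], building on Lanke [12], shows that a finite translation-equivariant interval exists exactly when $1-p\ge 2^{1-n}$. We know of no matching upper and lower bounds for general regressors.

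The *main contributions* are the following.

1. We determine the optimal size of a distribution-free confidence region for every regressor matrix and every linear target, up to a factor of order $\sqrt{\ln(2d)}$. The lower bound covers all methods. The upper bound is attained by a new studentized region.
2. We give a necessary and sufficient condition for a region of finite size to exist. At the 95% level, regressors in general position need exactly $d+5$ samples.
3. We prove that unmodified SPS is optimal for every regressor matrix up to a factor of order $d$, and show that some polynomial loss does occur.

Several ingredients come from earlier work. The first lower bound uses the event that several noise signs agree, as in [11, 12]. Passing from a least favourable model to an estimator by convex duality follows Donoho [13]. Variance estimates that weight squared residuals with either sign appear in [14, 15]. Lemma 3 is a quantitative form of Odlyzko's lemma [16]. Lemma 4 combines a density increment with the invariance argument of [17] and the inequality of [18].

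Sections 2 and 3 describe the problem and recall SPS. Section 4 proves the main theorem, and Section 5 treats SPS. Section 6 gives examples, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Problem Setting

### 2.1 Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},$$
with deterministic regressors $\varphi_t\in\mathbb R^d$. In vector form, $y=\Phi\theta^*+w$. The *target* is $B\theta^*$, where $B\neq0$ is a given matrix with $d$ columns. The choice $B=I$ gives the Euclidean diameter studied in [5], and a row vector $B$ gives a confidence interval. We write
$$R\doteq\Phi^{\mathrm T}\Phi,\qquad P\doteq\Phi R^{-1}\Phi^{\mathrm T},\qquad Q\doteq I-P.$$

For $J\subseteq[n]$, let $P_J$ be the orthogonal projection onto $\operatorname{range}(\Phi)+\operatorname{span}\{e_t:t\in J\}$, and let $Q_J\doteq I-P_J$. For $t\notin J$, the number $\|P_Je_t\|^2$ is the leverage of observation $t$ once $J$ is deleted. Since $\operatorname{tr}P_J\le d+|J|$,
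$$\sum_{t\notin J}\|P_Je_t\|^2\le d.\tag{1}$$

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The vector $x_J$ equals $x$ on $J$ and is zero elsewhere, and $D_x\doteq\operatorname{diag}(x)$. The symbol $\alpha$ denotes a uniformly random element of $\{-1,1\}^n$, independent of everything else.

### 2.2 Assumptions

**A1.** *The noises $W_t$ are independent, and each is symmetric about zero.*

**A2.** *The matrix $R$ is nonsingular.*

**A3.** *Each $W_t$ is $\sigma$-subgaussian: $\mathbb E e^{uW_t}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$.*

A2 is our only assumption on the regressors. A3 is used for upper bounds on size, never for coverage. Under A1 and A3, an orthogonal projection $\Pi$ of rank $j$ satisfies
$$\mathbb E\, e^{\|\Pi w\|^2/(4\sigma^2)}=\mathbb E\, e^{g^{\mathrm T}\Pi w/(\sqrt2\sigma)}\le \mathbb E\, e^{\|\Pi g\|^2/4}=2^{j/2}.\tag{2}$$
Here and below, $g\sim\mathcal N(0,I_n)$ is independent of the other variables.

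### 2.3 Valid Regions and Their Size

A set $\mathcal C(y)$, possibly randomized, is *$p$-valid* if $\mathbb P(B\theta^*\in\mathcal C)\ge p$ for every $\theta^*$ and every noise satisfying A1. Coverage events and diameters are assumed measurable. The *optimal size* is
$$\mathcal D_p\doteq\inf_{\mathcal C\ p\text{-valid}}\ \sup_{\theta^*}\ \mathbb E[\operatorname{diam}\mathcal C],\qquad w\sim\mathcal N(0,I).$$
A competitor must therefore be valid under all symmetric noises, but it may be tuned to Gaussian noise of known variance.

For $p\in(0,1)$, let
$$k\doteq\Big\lceil\log_2\frac1{1-p}\Big\rceil,\qquad \gamma\doteq1-2^{k-1}(1-p),\qquad \eta\doteq\frac{1-p-2^{-k}}3.$$
Then $0<\gamma\le p$. We assume that $1-p$ is not a power of two, so that $\eta>0$. The levels 90%, 95% and 99% give $k=4,5,7$. If $1-p$ is a power of two, our lower bound holds as stated, and our upper bounds hold with $k+1$ in place of $k$. The symbol $C_p$ denotes constants that depend only on $p$ and may change between occurrences.

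## 3 The Sign-Perturbed Sums Algorithm

Let $p=1-q/m$ with integers $m>q>0$. SPS draws independent copies $\alpha_1,\dots,\alpha_{m-1}$ of $\alpha$ and sets $\alpha_0\doteq(1,\dots,1)$. It tests a parameter $\theta$ as follows.

1. Compute the prediction errors $\varepsilon(\theta)\doteq y-\Phi\theta$.
2. Form the sums $S_i(\theta)\doteq R^{-1/2}\Phi^{\mathrm T}D_{\alpha_i}\varepsilon(\theta)$, for $i=0,\dots,m-1$.
3. Accept $\theta$ unless $\|S_0(\theta)\|$ is among the $q$ largest of the $m$ norms. Ties are broken by a random permutation drawn in advance.

The accepted parameters form the region $\mathcal C_{p,n}$. Note that $\|S_i(\theta)\|=\|PD_{\alpha_i}\varepsilon(\theta)\|$.

**Theorem 1** ([2]). *Under A1 and A2, $\mathbb P(\theta^*\in\mathcal C_{p,n})=p$.*

In particular, $B\,\mathcal C_{p,n}$ is $p$-valid for every $B$.

## 4 Sample Complexity of Distribution-Free Regions

Two quantities determine the optimal size. The first is the *leave-$k$-out error*
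$$L\doteq\sup\Big\{\|Bv\|:\ \sum_{t\notin J}(\varphi_t^{\mathrm T}v)^2\le1\ \text{ for some } J\subseteq[n],\ |J|\le k\Big\}.$$
If the matrices $R_{-J}\doteq\sum_{t\notin J}\varphi_t\varphi_t^{\mathrm T}$ are nonsingular, then $L^2=\max_{|J|\le k}\lambda_{\max}(BR_{-J}^{-1}B^{\mathrm T})$.

The second is the *hidden heteroscedasticity error* $H$, defined by
$$H^2\doteq\sup_{\Sigma\in\mathcal S}\ \inf_{U:\,U\Phi=B}\operatorname{tr}(U\Sigma U^{\mathrm T}),\qquad
\mathcal S\doteq\{\Sigma\succeq0\text{ diagonal}:\ \|Q(\Sigma-I)Q\|_{\mathrm F}\le1\}.$$
The set $\mathcal S$ contains the variance profiles whose residuals look like those of white noise. The infimum is the mean squared error of the best linear unbiased estimator. Let $\Gamma\doteq L+H$, which may be infinite.

**Theorem 2.** *Assume A2.*

*(a) If $w\sim\mathcal N(0,\sigma^2I)$ and $0<r<\gamma^2\sigma\Gamma/32$, then every $p$-valid region satisfies*
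$$\sup_{\theta^*}\mathbb P(\operatorname{diam}\mathcal C>r)\ge\gamma/2.$$

*(b) If $\Gamma<\infty$, there is a $p$-valid ball $\mathcal C^\star$, constructed without knowledge of $\sigma$, such that for every $\theta^*$ and every noise satisfying A1 and A3,*
$$\mathbb E[\operatorname{diam}\mathcal C^\star]\le C_p\,\sigma\,\Gamma\sqrt{\ln(2d)}.$$

*Consequently, for all $n$, $d$, $\Phi$ and $B$,*
$$\frac{\gamma^3}{64}\,(L+H)\ \le\ \mathcal D_p\ \le\ C_p\sqrt{\ln(2d)}\,(L+H).$$

Section 6 shows that neither term, nor the logarithm, can be omitted.

We record three elementary facts, assuming $L<\infty$. By the definition of $L$,
$$\|Bv\|\le L\|z\|\quad\text{whenever }\Phi v-z\text{ is }k\text{-sparse}.\tag{3}$$
Let $U_0\doteq BR^{-1}\Phi^{\mathrm T}$. Apply (3) with $\Phi v=Px$, first for $z=Px$ and then for $z=-Qx$. As $U_0$ has rank at most $d$, this gives
$$\|U_0\|_{\mathrm F}^2\le dL^2,\qquad \|U_0x\|\le L\|Qx\|\quad\text{for }k\text{-sparse }x.\tag{4}$$
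Finally, $\Sigma\in\mathcal S$ implies $Q\Sigma Q\preceq2Q$. Hence $\Sigma_{tt}Q_{tt}^2\le(Q\Sigma Q)_{tt}\le2Q_{tt}$, and so
$$\Sigma_{tt}Q_{tt}\le2.\tag{5}$$

**Corollary 1.** *Under A2, $L\le\Gamma\le4\sqrt d\,L$. For $B=I$, the optimal size is finite if and only if the regressors still span $\mathbb R^d$ after any $k$ of them are deleted. This requires $n\ge d+k$. If any $d$ regressors span $\mathbb R^d$, then $n\ge d+k$ is also sufficient.*

*Proof.* Let $L<\infty$ and $\Sigma\in\mathcal S$, and consider $\sum_t\Sigma_{tt}\|U_0e_t\|^2$. By (4) and (5), the indices with $Q_{tt}\ge1/2$ contribute at most $4dL^2$. There are at most $2d$ other indices, and each contributes at most $2L^2$. Thus $H^2\le8dL^2$. The remaining claims follow from Theorem 2 and the definition of $L$. ∎

In a fixed dimension, then, the price of a distribution-free 95% guarantee is, up to constants, the loss of the five most informative observations.

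**Proof of Theorem 2.** Steps i) and ii) prove the lower bound for $L$ and for $H$. Step iii) constructs $\mathcal C^\star$ and bounds its size. Step iv) proves its validity.

For part (a), we may take $\sigma=1$. Put $\tau\doteq\gamma/2$, and let $\pi(r)\doteq\sup_{\theta^*}\mathbb P(\operatorname{diam}\mathcal C>r)$ under standard Gaussian noise. If $X$ is Gaussian and $\operatorname{tr}\operatorname{Cov}(X)=h^2>0$, then for every $b$,
$$\mathbb P(\|X-b\|\le r)\le \sqrt e\;\mathbb E\, e^{-\|X-b\|^2/(2r^2)}\le\sqrt e\,\det\big(I+\operatorname{Cov}(X)/r^2\big)^{-1/2}\le\frac{2r}h.\tag{6}$$
The same bound therefore holds for any fixed set of diameter at most $r$.

*Step i)* Take $v$ and $J$ as in the definition of $L$, with $Bv\ne0$, and put $x\doteq\Phi v$. Consider the noise
$$w\doteq g+\tau\zeta x_J,\qquad \zeta\sim\mathcal N(0,1).$$
It need not satisfy A1. However, $D_\alpha w$ satisfies A1 conditionally on $w$, so under the noise $D_\alpha w$ the region misses with probability at most $1-p$.

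With probability at least $2^{1-k}$, the signs $\alpha_t$, $t\in J$, are all equal. Given this event, $D_\alpha w$ has the law of $w$. Hence, for every $\theta$,
$$\mathbb P\big(B\theta\in\mathcal C(\Phi\theta+w)\big)\ge1-2^{k-1}(1-p)=\gamma.\tag{7}$$

Since $\|x-x_J\|\le1$, replacing $x_J$ by $x$ changes the law of $w$ by at most $\tau\,\mathbb E|\zeta|/2\le\tau/2$ in total variation. After this replacement, draw $\theta=\xi v$ with an independent $\xi\sim\mathcal N(0,\ell)$. The data are then $(\xi+\tau\zeta)\Phi v+g$, so the diameter exceeds $r$ with probability at most $\pi(r)$. Given $\xi+\tau\zeta$ and $g$, the variable $\xi$ is Gaussian with variance $\ell\tau^2/(\ell+\tau^2)$. Applying (6) and letting $\ell\to\infty$, we get
$$\gamma\le\pi(r)+\frac\tau2+\frac{2r}{\tau\|Bv\|}.\tag{8}$$

*Step ii)* Take $\Sigma\in\mathcal S$ with $h^2\doteq\inf_{U\Phi=B}\operatorname{tr}(U\Sigma U^{\mathrm T})>0$. Let $\Sigma'\doteq(1-\tau)I+\tau\Sigma$. Draw $\theta^*\sim\mathcal N(0,\ell I)$ and use the noise $\mathcal N(0,\Sigma')$, which satisfies A1.

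We compare the resulting law of $y$ with its law under the noise $\mathcal N(0,I)$. After multiplying $y$ by $Z\doteq(I+\ell\Phi\Phi^{\mathrm T})^{-1/2}$, the two laws are $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I)$, where $\Delta\doteq\tau Z(\Sigma-I)Z$. As $\ell\to\infty$, we have $Z\to Q$, so $\lim\|\Delta\|_{\mathrm F}\le\tau<1/2$. For large $\ell$, the Kullback–Leibler divergence is at most $\|\Delta\|_{\mathrm F}^2/2$, because $u-\ln(1+u)\le u^2$ for $u\ge-1/2$. By Pinsker's inequality, the total variation distance is at most $\tau/2+o(1)$.

The posterior law of $B\theta^*$ is Gaussian. The trace of its covariance tends to
$$\operatorname{tr}\big(B(\Phi^{\mathrm T}\Sigma'^{-1}\Phi)^{-1}B^{\mathrm T}\big)=\inf_{U\Phi=B}\operatorname{tr}(U\Sigma'U^{\mathrm T})\ge\tau h^2\ge\tau^2h^2,$$
where the equality is the Gauss–Markov theorem. Therefore (6) gives
$$\gamma\le p\le\pi(r)+\frac\tau2+\frac{2r}{\tau h}.\tag{9}$$

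We optimize (8) and (9) and use $\max(L,H)\ge\Gamma/2$. This yields $\pi(r)\ge3\gamma/4-8r/(\gamma\Gamma)\ge\gamma/2$, which proves (a).

*Step iii)* Let $\Gamma<\infty$. The dual of the problem defining $H$ supplies an estimator $Uy$ and a variance estimate $y^{\mathrm T}Ay$. Below, $A_-\succeq0$ denotes the negative part of the symmetric matrix $A$.

**Lemma 1.** *There are a matrix $U$ with $U\Phi=B$ and a symmetric matrix $A=QAQ$ such that*
$$A_{tt}\ge\|Ue_t\|^2\ \text{ for all }t,\qquad \operatorname{tr}A+\|A\|_{\mathrm F}\le H^2,\qquad \operatorname{tr}A_-\le2\sqrt d\,H^2.$$

The proof is in Appendix A. A few large noise terms can make $y^{\mathrm T}Ay$ vanish by cancellation, so we need a second statistic that detects them.

Let $T\doteq(U^{\mathrm T}U+A_-)^{1/2}$. Lemma 1 gives $\|U\|_{\mathrm F}\le H$ and $\|T\|_{\mathrm F}^2\le3dH^2$. Since $UP=U_0$, (4) gives $\|Ux\|\le\Gamma\|Qx\|$ for $k$-sparse $x$. Moreover, $x^{\mathrm T}A_-x\le H^2\|Qx\|^2$ for all $x$. Hence the next lemma applies to $T_0=T/(2\Gamma)$.

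**Lemma 2.** *Suppose that $\|T_0\|_{\mathrm F}^2\le d$ and that $\|T_0x\|\le\|Qx\|$ for all $k$-sparse $x$. Then there is a seminorm $N_0$ on $\mathbb R^n$, vanishing on $\operatorname{range}(\Phi)$, such that $\|T_0x\|\le N_0(x)$ for all $k$-sparse $x$. For every noise satisfying A1 and A3,*
$$\mathbb E\, N_0(w)\le C_p\,\sigma\sqrt{\ln(2d)}.$$

The seminorm is given explicitly in Appendix B. Set $N\doteq2\Gamma N_0$, and define
$$s(x)\doteq|x^{\mathrm T}Ax|^{1/2}+N(x),\qquad \mathcal C^\star\doteq\{b:\ \|b-Uy\|\le K\,s(y)\}.$$
The constant $K$ depends only on $p$ and is chosen in Step iv). We have $Uy-B\theta^*=Uw$ and $s(y)=s(w)$.

The noises have variances at most $\sigma^2$, and $A_{tt}\ge0$. Bounding the diagonal part of $w^{\mathrm T}Aw$ in mean and the off-diagonal part in mean square, we obtain
$$\mathbb E|w^{\mathrm T}Aw|\le\sigma^2\big(\operatorname{tr}A+\sqrt2\,\|A\|_{\mathrm F}\big)\le\sqrt2\,\sigma^2H^2.$$
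Together with Lemma 2, this proves the size bound in (b).

*Step iv)* Under A1, $w$ and $D_\alpha w$ have the same law. It therefore suffices to find $K$ such that, for every fixed $w\in\mathbb R^n$,
$$\mathbb P\big(\|UD_\alpha w\|>K\,s(D_\alpha w)\big)\le2^{-k}+2\eta<1-p.\tag{10}$$
We use only the properties
$$A_{tt}\ge\|Ue_t\|^2,\qquad U^{\mathrm T}U\preceq A+T^{\mathrm T}T,\qquad \|Tx\|\le N(x)\ \text{ for }k\text{-sparse }x.\tag{11}$$
They persist when $U$, $T$, $A$, $N$ are replaced by $UD_w$, $TD_w$, $D_wAD_w$, $N(D_w\,\cdot)$. So we may assume that $D_\alpha w=\alpha$.

We need two facts about large sets of sign vectors, proved in Appendices C and D.

**Lemma 3.** *If $\mathbb P(\alpha\in\mathcal G)\ge2^{-k}+\eta$, then $M\doteq\mathbb E[\alpha\alpha^{\mathrm T}\mathbb I(\alpha\in\mathcal G)]$ has at most $k-1$ eigenvalues below $c_0\doteq\eta\,4^{-k}/(9k)$.*

**Lemma 4.** *There are $n_0$ and $\kappa\in(0,1]$, depending only on $\eta$, with the following property. If $\mathbb P(\alpha\in\mathcal B)\ge\eta$, then there is a subcube $\mathcal F$, obtained by fixing at most $n_0$ signs, such that every polynomial $f$ of degree at most two satisfies*
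$$\mathbb P_{\mathcal F}\big(\alpha\in\mathcal B,\ |f(\alpha)|\ge\kappa\,|\mathbb E_{\mathcal F}f|\big)\ge\eta/1296.$$
*Here $\mathbb P_{\mathcal F}$ and $\mathbb E_{\mathcal F}$ are conditional on $\alpha\in\mathcal F$.*

Let $\lambda$ be the smallest number for which $\mathcal G\doteq\{N(\alpha)\le\lambda\}$ has probability at least $2^{-k}+\eta$. Then $\mathbb P(s(\alpha)<\lambda)\le\mathbb P(N(\alpha)<\lambda)<2^{-k}+\eta$. Hence (10) follows if
$$\mathcal B\doteq\{\|U\alpha\|>K\max(s(\alpha),\lambda)\}$$
has probability less than $\eta$.

We first extend the last property in (11) to all vectors. Let $\mathcal V$ be the span of the eigenvectors of $M$ with eigenvalues at least $c_0$. Each $x\in\mathcal V$ equals $Mv$ for some $v$ with $\|v\|\le\|x\|/c_0$, so
$$N(x)\le\mathbb E\big[N(\alpha)\,|\alpha^{\mathrm T}v|\,\mathbb I(\alpha\in\mathcal G)\big]\le\lambda\|x\|/c_0\qquad(x\in\mathcal V).$$

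By Lemma 3, $\mathcal V$ is the kernel of a matrix with $j\le k-1$ independent rows. Let $J$ index $j$ of its columns with the largest absolute determinant, with $J=\emptyset$ if $j=0$. By Cramer's rule, for each $t\notin J$ there is $z_t\in\mathcal V$ such that $z_t-e_t$ is supported on $J$ and has entries in $[-1,1]$. Thus $z_t$ is $k$-sparse and $N(z_t)\le\lambda\sqrt k/c_0$.

For any $x\in\mathbb R^n$, the vector $x-\sum_{t\notin J}x_tz_t$ is supported on $J$. Applying (11) to it and to each $z_t$ gives
$$\|Tx\|\le N(x)+2\sum_{t\notin J}|x_t|N(z_t)\le N(x)+C_p\,\lambda\|x\|_1.\tag{12}$$

Now suppose that $\mathbb P(\mathcal B)\ge\eta$, and take $\mathcal F$ from Lemma 4. Let
$$\bar\alpha\doteq\mathbb E_{\mathcal F}\alpha,\qquad a\doteq\mathbb E_{\mathcal F}[\alpha^{\mathrm T}A\alpha],\qquad\mu\doteq\max\big(|a|^{1/2},N(\bar\alpha),\lambda\big).$$
Then $\|\bar\alpha\|_1\le n_0$ and $a=\bar\alpha^{\mathrm T}A\bar\alpha+\sum_{t\text{ free}}A_{tt}$, where the sum runs over the signs not fixed in $\mathcal F$. By (11) and (12),
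$$\mathbb E_{\mathcal F}\|U\alpha\|^2=\|U\bar\alpha\|^2+\sum_{t\text{ free}}\|Ue_t\|^2\le\|T\bar\alpha\|^2+a\le C_p\,\mu^2.\tag{13}$$
The constant here does not depend on $K$.

We apply Lemma 4 with $f$ chosen as follows.

- If $\mu=|a|^{1/2}$, take $f(x)=x^{\mathrm T}Ax$.
- If $\mu=N(\bar\alpha)$, take a linear $f$ with $|f|\le N$ and $f(\bar\alpha)=N(\bar\alpha)$. It exists by the Hahn–Banach theorem.
- If $\mu=\lambda$, take $f=1$.

In each case, with $\mathbb P_{\mathcal F}$-probability at least $\eta/1296$ we have $\alpha\in\mathcal B$ and $\max(s(\alpha),\lambda)\ge\kappa\mu$. On this event, $\|U\alpha\|>K\kappa\mu$. Therefore
$$\mathbb E_{\mathcal F}\|U\alpha\|^2>K^2\kappa^2\mu^2\eta/1296.$$
For a large enough $K$, depending only on $p$, this contradicts (13), also when $\mu=0$. Hence $\mathbb P(\mathcal B)<\eta$, and (10) holds. ∎

**Remark 1.** The ball $\mathcal C^\star$ is conservative, but the same size bound is available with *exact* coverage of $\theta^*$. Let $\phi(x)\doteq\|Ux\|/s(x)\in[0,\infty]$, with $0/0=0$, and draw $\xi$ uniformly from $(0,1)$. Writing $\varepsilon=\varepsilon(\theta)$, accept $\theta$ if
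$$\mathbb P_\alpha\big(\phi(D_\alpha\varepsilon)<\phi(\varepsilon)\big)+\xi\,\mathbb P_\alpha\big(\phi(D_\alpha\varepsilon)=\phi(\varepsilon)\big)<p.$$
This is the SPS ranking with the statistic $\phi$ and all $2^n$ sign vectors. Under A1, the left side is uniformly distributed at $\theta=\theta^*$, so the coverage is exactly $p$. By (10), every accepted $\theta$ has $\phi(\varepsilon)\le K$, that is, $B\theta\in\mathcal C^\star$. This version does not need the value of $K$.

## 5 Sample Complexity of SPS

Let $\nu$ be the largest number of observations that have leverage above $1/2$ after fewer than $k$ observations are deleted. By (1), $\nu\le2d$.

**Theorem 3.** *Assume A1–A3. Let $\delta\in(0,1)$ and $m\ge C_p(d+\ln(2/\delta))$. With probability at least $1-\delta$, simultaneously for all $B$,*
$$\sup_{\theta\in\mathcal C_{p,n}}\|B(\theta-\theta^*)\|\le C_p\,\sigma L\sqrt{(1+\nu)\big(d+\ln(2/\delta)\big)}.$$

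Taking $\delta=\gamma/4$ and comparing with Theorem 2(a) shows that, for every $\Phi$ and $B$, no $p$-valid method improves on SPS under Gaussian noise by more than a factor $C_p\,d$. In particular, SPS is bounded with high probability whenever a region of finite size exists for $\theta^*$. This includes $n=d+k$ for regressors in general position.

If all leverages are at most $1/(2k)$, then $R_{-J}\succeq(1-|J|/(2k))R$. Hence $\nu=0$, and $L\le\sqrt2$ for $B=R^{1/2}$. The theorem then gives the classical radius $\sigma\sqrt{d+\ln(2/\delta)}$, up to a constant.

Unlike the bounds of [5–7], Theorem 3 requires $m$ of order $d$. This is unavoidable when $n=d+k$. Indeed, if $q(n-d)<d$, some $v\ne0$ solves $QD_{\alpha_i}\Phi v=0$ for $i=1,\dots,q$. For these $i$, we have $\|S_0\|\le\|S_i\|$ along the whole line through the LS estimate in direction $v$. Barring ties, the region is then unbounded.

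**Proof of Theorem 3.** We first replace the sampled signs by their distribution. We then remove the noise, and finally apply Lemma 3.

*Step i)* Condition on $w$, and let
$$\mathcal A_\theta\doteq\{\alpha:\ \|P\varepsilon(\theta)\|\le\|PD_\alpha\varepsilon(\theta)\|\}.$$
Membership is decided by one polynomial inequality of bounded degree with $d$ real parameters. The class $\{\mathcal A_\theta\}$ therefore has VC dimension $\mathcal O(d)$ [19].

For a class of VC dimension $V$, the frequencies in $m-1$ independent draws are uniformly within $\mathcal O\big(\sqrt{(V+\ln(2/\delta))/(m-1)}\big)$ of the probabilities, with probability at least $1-\delta/2$. This is [20, Section 8.3] combined with the bounded differences inequality. By the choice of $m$, the deviation is at most $\eta$.

If $\theta\in\mathcal C_{p,n}$, at least $q$ of the $m-1$ sampled vectors lie in $\mathcal A_\theta$. On the above event, every such $\theta$ thus satisfies
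$$\mathbb P_\alpha(\mathcal A_\theta)\ge1-p-\eta=2^{-k}+2\eta.$$

*Step ii)* Put $x\doteq\Phi(\theta-\theta^*)$. Let $\Pi_\alpha$ be the orthogonal projection onto $\operatorname{range}(\Phi)+\operatorname{range}(D_\alpha\Phi)$, and let $z\doteq\Pi_\alpha\varepsilon(\theta)=\Pi_\alpha w-x$.

Since $P\Pi_\alpha=P$ and $PD_\alpha\Pi_\alpha=PD_\alpha$, the condition $\alpha\in\mathcal A_\theta$ reads $\|Pz\|\le\|PD_\alpha z\|$. Equivalently, $\|QD_\alpha z\|\le\|Qz\|$. As $Qx=0$, it implies
$$\|QD_\alpha x\|\le2\|\Pi_\alpha w\|.$$

Let $X\doteq\mathbb E_\alpha\|\Pi_\alpha w\|^2$. The rank of $\Pi_\alpha$ is at most $2d$, so (2) and Jensen's inequality give $\mathbb E\, e^{X/(4\sigma^2)}\le2^d$. Hence $X\le4\sigma^2(d+\ln(2/\delta))$ with probability at least $1-\delta/2$.

Set $G\doteq QD_x$ and $\lambda\doteq2\sqrt{X/\eta}$. Markov's inequality in $\alpha$ now gives, for every $\theta\in\mathcal C_{p,n}$,
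$$\mathbb P_\alpha(\|G\alpha\|\le\lambda)\ge2^{-k}+\eta.$$

*Step iii)* Apply Lemma 3 to $\mathcal G=\{\|G\alpha\|\le\lambda\}$. It gives $M\succeq c_0\Pi$ for an orthogonal projection $\Pi$ of rank at least $n-k+1$. Hence
$$c_0\|G\Pi\|_{\mathrm F}^2\le\operatorname{tr}(GMG^{\mathrm T})\le\lambda^2.$$
So $G$ lies within Frobenius distance $\lambda/\sqrt{c_0}$ of a matrix of rank at most $k-1$.

By [21], every matrix $G$ has a set of at most $j$ columns such that the squared distances of all columns from their span sum to at most $(j+1)\min_{\operatorname{rank}G'\le j}\|G-G'\|_{\mathrm F}^2$. The columns of our $G$ are $x_tQe_t$, and the distance of $Qe_t$ from $\operatorname{span}\{Qe_i:i\in J\}$ is $\|Q_Je_t\|$. Thus there is a set $J$ with $|J|\le k-1$ and
$$\sum_tx_t^2\,\|Q_Je_t\|^2\le k\lambda^2/c_0.\tag{14}$$

Fix $B$ with $L<\infty$. Choose a linear map $v(\cdot)$ such that $\Phi v(z)-P_Jz$ is supported on $J$ for every $z$. Then $\Phi v(e_t)+Q_Je_t$ is supported on $J\cup\{t\}$, and $\Phi(v(x)-\theta+\theta^*)$ is supported on $J$. Three applications of (3) give
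$$\|Bv(z)\|\le L\|z\|,\qquad\|Bv(e_t)\|\le L\|Q_Je_t\|,\qquad Bv(x)=B(\theta-\theta^*).$$
In particular, $Bv(e_t)=0$ for $t\in J$.

Split the complement of $J$ into the set $J'$, where $\|Q_Je_t\|^2<1/2$, and the rest, $J''$. Then $|J'|\le\nu$. By (14) and the Cauchy–Schwarz inequality,
$$\|B(\theta-\theta^*)\|\le L\sum_{t\in J'}|x_t|\,\|Q_Je_t\|+L\|x_{J''}\|\le L\big(\sqrt\nu+\sqrt2\big)\lambda\sqrt{k/c_0}.$$
The bound on $X$ completes the proof. ∎

## 6 Examples

In this section $w\sim\mathcal N(0,I)$, $B=I$ and $k\ge2$. Orders of magnitude are up to constants depending on $p$.

**Example 1 (a transient).** Let $d=1$, $n>k$ and $\varphi_t=a^{t-1}$, where $0<a\le1/2$. The LS estimate has standard error at most one, and (5) gives $H=\mathcal O(1/a)$. However, $L$ is of order $a^{-k}$. The optimal size is therefore of order $a^{-k}$, and SPS attains it with high probability.

**Example 2 (one accurate sensor).** Let each coordinate $\theta_j^*$ be measured once with gain $1$, giving $Y_{j,0}$, and $k$ times with gain $a=d^{-1/2}$, giving $Y_{j,1},\dots,Y_{j,k}$. The LS error and $L$ are both of order $d^{1/2}$. We show that $H$ is of order $d^{3/4}$, while the SPS diameter is at least of order $d$.

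The accurate measurements have $Q_{tt}\le k/d$. Raising their variances to $1+\sqrt d/k$ therefore gives a profile in $\mathcal S$. Under this profile, every linear unbiased estimator of $\theta_j^*$ has variance at least $\sqrt d/(2k)$. Hence $H^2\ge d^{3/2}/(2k)$.

Conversely, let $A$ be the symmetric matrix of Grubbs' form [22]
$$\sum_j(Y_{j,0}-Y_{j,1}/a)(Y_{j,0}-Y_{j,2}/a).$$
It satisfies $A=QAQ$. Under $\Sigma\in\mathcal S$, the estimator $(Y_{j,0})_j$ has mean squared error $\operatorname{tr}(A\Sigma)\le\operatorname{tr}A+\|A\|_{\mathrm F}\le3d^{3/2}$. Hence $H^2\le3d^{3/2}$.

For SPS, take $\theta=\theta^*+u$ with $u_j\doteq(2ka)^{-1}\sum_{t\ge1}W_{j,t}$. Put $\psi_{j,0}\doteq W_{j,0}-u_j$, and $\psi_{j,t}\doteq a(W_{j,t}-au_j)$ for $t\ge1$. Then
$$(1+ka^2)\big(\|P\varepsilon(\theta)\|^2-\|PD_\alpha\varepsilon(\theta)\|^2\big)=\sum_{j=1}^d\sum_{i\ne t}(1-\alpha_{j,i}\alpha_{j,t})\,\psi_{j,i}\psi_{j,t}.$$
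For distinct $i,t\ge1$, we have $\mathbb E[\psi_{j,0}\psi_{j,t}]=-1/(4k)$ and $\mathbb E[\psi_{j,i}\psi_{j,t}]=-3a^2/(4k)$. So the $d$ inner sums are independent, with means at most $-1/2$ and variances at most $C_p$.

By Chebyshev's inequality, each event $\|S_0(\theta)\|\ge\|S_i(\theta)\|$, $i\ge1$, has probability at most $C_p/d$. Rejecting $\theta$ requires at least $pm$ of these events, which has probability at most $C_p/d$ by Markov's inequality. Moreover, $4k\|u\|^2/d$ is chi-squared with $d$ degrees of freedom. With Theorem 1, we conclude that for every $m$,
$$\mathbb P\big(\operatorname{diam}\mathcal C_{p,n}\ge d/\sqrt{8k}\big)\ge p-C_p/d.$$
The ball $\mathcal C^\star$ is smaller by a factor of order at least $d^{1/4}/\sqrt{\ln(2d)}$.

**Example 3 (two accurate sensors).** Add a second measurement with gain $1$ for each coordinate. Now $L\le\sqrt d$, and (5) gives $H\le2\sqrt d$. We show that $\mathcal D_p$ is nevertheless of order $\sqrt{d\ln d}$ for large $d$, so the logarithm in Theorem 2 is needed.

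Let $r^2\doteq d\ln d/(2k)$, and let $v$ be uniform on the $2d$ points $\pm re_j$. Split $\Phi v=x'+x''$ between the accurate and the weak sensors, so that $\|x''\|^2=(\ln d)/2$. The argument for (7), with two signs, shows that a $p$-valid region has coverage at least $2p-1$ under the noise $g+x'$.

Draw $\theta\sim\mathcal N(0,\ell I)$ and put $\theta'\doteq\theta+v$. The data are $\Phi\theta'+g-x''$. As $\ell\to\infty$, the pair $(\theta',v)$ is within $o(1)$ in total variation of an independent pair. Let $\Lambda_v\doteq\exp(-g^{\mathrm T}x''-\|x''\|^2/2)$. A change of measure gives
$$2p-1-o(1)\le\mathbb E\Big[\frac1{2d}\sum_v\Lambda_v\,\mathbb I\big(\theta'-v\in\mathcal C(\Phi\theta'+g)\big)\Big].$$
Here $\mathbb E\Lambda_v^2=\sqrt d$ and $\mathbb E[\Lambda_v\Lambda_{v'}]\le1$ for $v\ne v'$. The average of the $\Lambda_v$ thus has second moment at most $2$.

A set of diameter at most $r$ contains at most one of the points $\theta'-v$. With $\pi(r)$ as in the proof of Theorem 2, the Cauchy–Schwarz inequality gives
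$$2p-1\le\sqrt{2\pi(r)}+\frac{\mathbb E\max_v\Lambda_v}{2d}\le\sqrt{2\pi(r)}+d^{-1/4}.$$
Hence $\mathcal D_p\ge r(2p-1)^2/8$ for large $d$.

## 7 Conclusion

We have determined, up to a factor of order $\sqrt{\ln(2d)}$, how small a confidence region can be if it must be valid under all independent, symmetric noises. The answer holds for every regressor matrix and reflects two obstacles: a few noise terms may agree in sign, and unequal variances may hide behind high leverage. In a fixed dimension only the first matters, and SPS is optimal up to constants. In high dimension the second can dominate, and a studentized region can beat SPS by a power of $d$.

The constants $C_p$ are large, so the results describe orders of magnitude rather than usable radii. It remains open to find practical constants, the exact worst-case loss of SPS, and the precise behaviour when $1-p$ is a power of two.

## Appendix A. Proof of Lemma 1

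If $Qe_t=0$, then $e_t=\Phi v$ for some $v$, and $Bv=0$ by (3). Hence $Ue_t=0$ whenever $U\Phi=B$. The entry $\Sigma_{tt}$ then affects neither the objective nor the constraint in the definition of $H$. All other entries are bounded by (5), so we may treat $\mathcal S$ as compact.

The objective is linear in $\Sigma$ and convex in $U$. The minimax theorem gives
$$H^2=\inf_{U\Phi=B}\ \max_{\Sigma\in\mathcal S}\ \sum_t\Sigma_{tt}\|Ue_t\|^2.$$
The maximum is at least $\|U\|_{\mathrm F}^2$, so the infimum is attained. Fix a minimizer $U$.

The inner maximum is a second-order cone program with the strictly feasible point $\Sigma=I$. Its norm constraint lives in the space $\{Q\Lambda Q:\Lambda\text{ diagonal}\}$. Strong duality provides $A=Q\Lambda Q$ in this space and a number $\mu\ge\|A\|_{\mathrm F}$ such that
$$\sum_t\Sigma_{tt}\|Ue_t\|^2+\mu-\operatorname{tr}\big(A(\Sigma-I)\big)\le H^2\quad\text{for all diagonal }\Sigma\succeq0.$$
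Taking $\Sigma=0$ gives $\operatorname{tr}A+\|A\|_{\mathrm F}\le H^2$. Letting $\Sigma_{tt}\to\infty$ gives $A_{tt}\ge\|Ue_t\|^2$.

The matrix $A-\Lambda=-P\Lambda-Q\Lambda P$ has rank at most $2d$. Hence $A-D_\alpha AD_\alpha$ has rank at most $4d$. Its Frobenius norm is at most $2H^2$, so its nuclear norm $\|\cdot\|_*$ is at most $4\sqrt d\,H^2$. Its expectation is the off-diagonal part of $A$, and the diagonal of $A$ is nonnegative. Therefore $\|A\|_*\le\operatorname{tr}A+4\sqrt d\,H^2$, and
$$\operatorname{tr}A_-=(\|A\|_*-\operatorname{tr}A)/2\le2\sqrt d\,H^2.\qquad∎$$

## Appendix B. Proof of Lemma 2

We peel off the observations of high leverage in layers. Let $J_0\doteq\emptyset$ and, for $j=0,\dots,k$,
$$P_j\doteq P_{J_j},\qquad Q_j\doteq I-P_j,\qquad J_{j+1}\doteq J_j\cup\{t:\|P_je_t\|^2>1/(2k)\}.$$
By (1), $|J_k|\le2k^2d$. With the weights $\omega_{j,t}\doteq\|T_0e_t\|+\|P_je_t\|\le2$, define
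$$N_1(x)\doteq\max_{J\subseteq J_k,\ |J|\le k}\|(P_J-P)x\|,\qquad N_2(x)\doteq\max_{0\le j\le k}\ \max_{t\notin J_j}\ \omega_{j,t}\,|(Q_jx)_t|.$$
Then $N_0\doteq N_1+5k^2N_2$ is a seminorm that vanishes on $\operatorname{range}(\Phi)$.

Let $x$ be $k$-sparse. Its support misses one of the $k+1$ layers $J_{j+1}\setminus J_j$. For this $j$, write $x=x'+x''$, where $x'$ is supported on $J_j$ and $x''$ is supported outside $J_{j+1}$. Put $b\doteq\|P_jx''\|$ and $h_t\doteq\|P_je_t\|$.

Since $Q_jx=x''-P_jx''$, every $t$ in the support of $x''$ satisfies
$$|x_t|\le|(Q_jx)_t|+h_tb,\qquad h_t^2\le1/(2k).$$
Summing over this support gives $b\le\sum_th_t|x_t|\le kN_2(x)+b/2$, so $b\le2kN_2(x)$. In the same way,
$$\|T_0x''\|\le\sum_t\|T_0e_t\|\,|x_t|\le kN_2(x)+kb.$$

Let $J$ be the support of $x'$. Then $Qx'=(P_J-P)x'$, and the range of the projection $P_J-P$ lies in that of $P_j$. Hence
$$\|T_0x'\|\le\|(P_J-P)x'\|\le N_1(x)+\|(P_J-P)x''\|\le N_1(x)+b.$$
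Adding the two bounds gives $\|T_0x\|\le N_0(x)$.

It remains to bound the expectation. The maximum in $N_1$ involves at most $(1+2k^2d)^k$ projections of rank at most $k$. By (2) and Jensen's inequality,
$$\mathbb E\,N_1(w)^2\le4\sigma^2k\big(1+\ln(1+2k^2d)\big).$$

By (1), the weights in $N_2$ satisfy $\sum\omega_{j,t}^2\le4(k+1)d$. Each $(Q_jw)_t$ is $\sigma$-subgaussian, so $\mathbb E\big((Q_jw)_t^2-u\big)_+\le4\sigma^2e^{-u/(2\sigma^2)}$ for $u\ge0$. Taking $u=2\sigma^2\ln(4(k+1)d)$, we get
$$\mathbb E\,N_2(w)^2\le4u+\sum\omega_{j,t}^2\,\mathbb E\big((Q_jw)_t^2-u\big)_+\le4u+4\sigma^2.$$
These two estimates imply $\mathbb E\,N_0(w)\le C_p\,\sigma\sqrt{\ln(2d)}$. ∎

## Appendix C. Proof of Lemma 3

Put $\tau\doteq2^{-k}/3$. We first show that every $k\times n$ matrix $G$ with orthonormal rows satisfies
$$\mathbb P(\|G\alpha\|<\tau)\le2^{-k}.\tag{15}$$
Select columns of $G$ one at a time, each at distance at least $\tau$ from the span of the earlier ones, for as long as possible.

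Suppose that $k$ columns are selected. Consider two sign vectors that differ only at the selected positions. Looking at the last selected column where they differ shows that their images under $G$ are at least $2\tau$ apart. So, given the other signs, at most one of the $2^k$ patterns has $\|G\alpha\|<\tau$.

Suppose instead that fewer than $k$ columns are selected. Take a unit vector $u\in\mathbb R^k$ orthogonal to them. Then $a\doteq G^{\mathrm T}u$ is a unit vector with $\max_t|a_t|<\tau$. The Berry–Esseen theorem, which holds with constant $1$, gives
$$\mathbb P(\|G\alpha\|<\tau)\le\mathbb P(|a^{\mathrm T}\alpha|<\tau)\le\tau+2\sum_t|a_t|^3\le3\tau=2^{-k}.$$
This proves (15).

If $M$ had $k$ eigenvalues below $c_0$, we could take the corresponding eigenvectors as the rows of $G$. Then (15) would give
$$kc_0>\mathbb E\big[\|G\alpha\|^2\,\mathbb I(\alpha\in\mathcal G)\big]\ge\eta\tau^2=kc_0,$$
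a contradiction. ∎

## Appendix D. Proof of Lemma 4

We use two standard facts about a polynomial $f$ of degree at most two. Below, $C$ denotes universal constants.

- For independent uniform signs, $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. This is Bonami's lemma [23, Chapter 9].
- For independent standard Gaussians and $\mathbb Ef^2>0$, we have $\mathbb P\big(|f|\le u(\mathbb Ef^2)^{1/2}\big)\le C\sqrt u$ for all $u>0$. This is the Carbery–Wright inequality [18].

Let $\tau>0$ be a number depending only on $\eta$, to be chosen later. Start from the whole cube. As long as possible, fix at most $2/\tau$ further signs so that the conditional probability of $\mathcal B$ grows by a factor greater than $1+1/648$. This stops after at most $C\ln(1/\eta)$ rounds, so the number of fixed signs is bounded in terms of $\eta$. Let $\mathcal F$ be the final subcube, and let $\beta\doteq\mathbb P_{\mathcal F}(\mathcal B)\ge\eta$. From now on, all probabilities are conditional on $\mathcal F$.

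Write $f$ as a multilinear polynomial in the free signs. The claim is trivial if $f=0$, so we may assume $\mathbb Ef^2=1$. Let $f_t$ be the coefficient of $\alpha_t$ in $f$, which is an affine function of the other signs. Then $\sum_t\mathbb Ef_t^2\le2$, so $J\doteq\{t:\mathbb Ef_t^2>\tau\}$ has at most $2/\tau$ elements.

Let $Z\doteq\mathbb E[f^2\mid\alpha_J]$. Then $\mathbb EZ=1$ and $\mathbb EZ^2\le81$. By the Paley–Zygmund inequality, $\mathcal E\doteq\{Z\ge1/2\}$ has probability at least $1/324$. Its complement is a union of subcubes that fix the signs in $J$. The stopping rule therefore gives
$$\mathbb P(\mathcal B\cap\mathcal E)\ge\beta-\beta\Big(1+\frac1{648}\Big)\Big(1-\frac1{324}\Big)\ge\frac\eta{648}.\tag{16}$$

Next, we show that $|f|$ is rarely small on $\mathcal E$. Fix a smooth function $\chi$ with $\mathbb I_{[-1,1]}\le\chi\le\mathbb I_{[-2,2]}$. Replace the free signs outside $J$, one at a time, by independent standard Gaussians. The event $\mathcal E$ does not depend on these variables, and the first three moments of the two laws agree. By Taylor's theorem, replacing $\alpha_t$ changes $\mathbb E[\mathbb I_{\mathcal E}\,\chi(f/\kappa)]$ by at most
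$$C\kappa^{-4}\,\mathbb Ef_t^4\le3C\kappa^{-4}(\mathbb Ef_t^2)^2.$$
Here we used that $f_t$ is affine in independent signs and Gaussians. Since $\sum_{t\notin J}(\mathbb Ef_t^2)^2\le2\tau$, the total change is at most $C\tau\kappa^{-4}$.

After all replacements, $f$ is, given $\alpha_J$, a Gaussian polynomial. By multilinearity its conditional second moment is still $Z$, which is at least $1/2$ on $\mathcal E$. The Carbery–Wright inequality therefore gives, for the original signs,
$$\mathbb P(\mathcal E,\ |f|<\kappa)\le C\big(\sqrt\kappa+\tau\kappa^{-4}\big).$$
Choose first $\kappa$ and then $\tau$ so that the right side is at most $\eta/1296$. Together with (16), this gives $\mathbb P(\mathcal B,\ |f|\ge\kappa)\ge\eta/1296$. Since $|\mathbb Ef|\le1$, the lemma follows. ∎
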